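\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\newcommand{\Hyp}{\mathrm{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{\Large Bayesian Sequential Joint Detection and Estimation\\ without a Finite-Dimensional Sufficient Statistic}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
We consider the sequential scheme that needs the fewest samples on average to test multiple hypotheses and estimate a random parameter within given error levels. Reinhard, Fau\ss{} and Zoubir characterized it by a Bellman equation whose coefficients maximize a dual function. The state of that equation is a sufficient statistic, whose dimension grows with the horizon outside exponential families. We remove this restriction for analytic likelihoods with compact parameter ranges, at the price of a factor $1+\eps$ in the expected run-length. One additive statistic of dimension $O(\log(1/\eps))$ serves for all priors and all error levels, and the constraints hold exactly. No design in an exponential family can do with a smaller order in general. The method converts the observations, without knowing the parameter, into exact samples of a simpler model. For bounded log-likelihoods, we also find the best rate of such a conversion: it is the largest ratio of the Kullback--Leibler divergences of the two models. Up to an additive constant, this number is the exact worst-case price of replacing one model by the other.

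\medskip\noindent\textbf{Keywords:} Comparison of experiments; Exact simulation; Joint detection and estimation; Sequential analysis; Sufficient statistic.

\medskip\noindent\textbf{Subject Classifications:} 62L10; 62L12; 62L15; 62B15.}

\section{Introduction}
A receiver that decodes a symbol often has to estimate the noise level as well, and should do both with little delay. Sequential joint detection and estimation formalizes such tasks. The error probabilities and the mean-squared errors are constrained, and the expected number of samples is minimized.

The optimal scheme is found by backward induction over a sufficient statistic. For Gaussian data, this statistic has one or two components. Under classical regularity conditions, however, only exponential families have a sufficient statistic of fixed dimension \citep{koopman}. For Cauchy, logistic or Gaussian mixture noise, the state is essentially the whole sample. This work shows that a state of small, fixed dimension is nevertheless enough.

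\subsection{State of the Art}
Optimal sequential schemes with a combined detection and estimation cost were derived by \citet{yilmaz}. Separate constraints on all errors were treated by \citet{rfz18} for two hypotheses and by \citet{rfz20} for multiple hypotheses. The main result of the latter work, its Theorem~5.1, assumes a recursively computable sufficient statistic. It states that the Bellman policy with dual optimal coefficients solves the constrained problem, and that the dual optimum is the expected run-length. The authors identify the dimension of the statistic as the main obstacle to its use.

\citet{rfz21} avoid backward induction with a threshold rule. Its guarantee concerns the limit of vanishing error levels, with fixed priors and positive divergences between the hypotheses. In the recent survey by \citet{rz26}, the optimal procedure still rests on a sufficient statistic.

Approximation by exponential families is classical \citep{lecam}, and polynomial expansions of the log-likelihood are used in Bayesian computation \citep{huggins}. If such an approximation is simply substituted for the model, its error accumulates over the samples. The degree must then grow with the horizon, and the constraints hold only approximately.

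Exact reductions between models go back to \citet{blackwell}; for sequential experiments, see \citet{greenshtein} and \citet{gt}. With large fixed sample sizes, exact reductions between two-point models are governed by all R\'enyi divergences \citep{mu}, and \citet{farooq} treat finite parameter sets. Exact simulation from a coin of unknown bias is the Bernoulli factory problem \citep{keane,nacu,latuszynski}. We know of no earlier determination of the optimal sequential conversion rate between smooth parametric families.

\subsection{Contributions and Outline}
Theorem~\ref{th:main} extends both conclusions of \citet[Theorem~5.1]{rfz20} to models without a finite-dimensional sufficient statistic. A Bellman policy on a state of dimension $O(\log(1/\eps))$ meets all constraints exactly. Its expected run-length and the dual optimum are within a factor $1+\eps$ of the minimum over all policies. The statistic does not depend on the priors, the levels or the horizon. No limit in the levels is taken, and the hypotheses may touch, overlap or be nested. Theorem~\ref{th:price} gives the exact worst-case price of a change of model. Theorem~\ref{th:lower} shows that the logarithmic dimension is necessary for designs in exponential families.

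There are two restrictions. The parameter ranges are compact. Moreover, the horizon in Theorem~\ref{th:main} counts converted samples, so the number of raw samples has no deterministic bound. Corollary~\ref{co:quant} provides such a bound at the price of a larger state. No attempt is made to optimize constants.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:reduction} reduces it to a conversion problem. The converters are constructed in Section~\ref{sec:conv}. Section~\ref{sec:design} contains the main results and Section~\ref{sec:example} an example. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
One of the hypotheses $\Hyp_1,\ldots,\Hyp_M$ is drawn with probabilities $p(\Hyp_m)>0$. Under $\Hyp_m$, a bounded real parameter $\Theta_m$ is drawn from an arbitrary known prior. The observations are then independent with density $p_\omega$, where $\omega=\omega_m(\Theta_m)$ and $\omega_m$ is a known measurable map into a set $\Omega$. This set is a finite union of disjoint compact intervals of positive length. Hypotheses that differ only in their priors share an interval, and different likelihoods occupy different intervals.

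\subsection{Assumptions and Notation}
Densities refer to a probability measure $\nu$ on a standard Borel space, which may depend on the family. A family $P=(p_\omega)$ is \emph{regular} if the following holds for some open set $U\subset\mathbb C$ containing $\Omega$.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item For every real $\omega\in U$,
\[
p_\omega(x)=\exp\bigl(\xi_0(\omega)\cdot T_0(x)+\ell(\omega,x)\bigr)
\]
is a probability density. Here $T_0$ is a statistic in $\R^{d_0}$, and $\ell$ is measurable and bounded. The functions $\xi_0$ and $\ell(\cdot,x)$ are holomorphic on $U$ and real on $U\cap\R$. Moreover, $\sup_{z\in U}\int|p_z|\,\dd\nu<\infty$.
\item The distributions $p_\omega$, $\omega\in\Omega$, are distinct, and the Fisher information $I_P$ is positive on $\Omega$.
\end{enumerate}
The family is \emph{bounded} if $d_0=0$. Student and logistic location families and the Cauchy scale family are bounded and regular. A location family whose noise is a mixture of two centered Gaussians is regular with $d_0=1$. An \emph{exponential family of order $d$} has the form $q_\omega(x)=\exp(\xi(\omega)\cdot T(x)-A(\omega))$, $\omega\in\Omega$, with $T(x)\in\R^d$.

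By A2, at every $\omega\in\Omega$ some event has a probability with non-zero derivative. By compactness, finitely many such events separate all nearby parameter values, and finitely many more separate the remaining pairs. Hence there is a vector $\psi$ of $k$ indicators such that
\begin{equation}\label{eq:u}
u(\omega)=\E_\omega[\psi(X)]
\end{equation}
is a smooth injective immersion on a neighborhood of $\Omega$. Within it, fix small closed neighborhoods $\Omega_1\subset\Omega_2\subset\Omega_3\subset U$ of $\Omega$. Each has as many intervals as $\Omega$ and lies in the interior of the next.

We write $\|f\|$ for the norm of $C^4(\Omega_1)$, $\sigma(y)=1/(1+e^{-y})$, and $D_P(\omega,\omega')=\E_\omega[\log(p_\omega/p_{\omega'})]$. The density of $n$ samples is $p^n_\omega$. Positive constants $c,C$ may change from line to line. They never depend on the priors or the levels.

\subsection{Formulation as an Optimization Problem}
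A policy consists of a stopping time $\tau\geq0$, a decision $\delta$ and estimates $\hat\theta_m$. It may use all past observations and independent randomization. Without loss, each estimate lies in a bounded interval containing the range of $\Theta_m$. The performance measures are
\[
\alpha^m=\E[\mathbf 1_{\{\delta\neq m\}}\mid\Hyp_m],\qquad
\beta^m=\E[\mathbf 1_{\{\delta=m\}}(\hat\theta_m-\Theta_m)^2\mid\Hyp_m],
\]
and the optimal run-length is
\begin{equation}\label{eq:problem}
V_P=\inf\{\E[\tau]:\ \alpha^m\leq\bar\alpha^m,\ \beta^m\leq\bar\beta^m,\ m=1,\ldots,M\}.
\end{equation}
With the additional constraint $\tau\leq N$, the infimum is denoted by $V_{P,N}\geq V_P$.

A \emph{problem} is a choice of $M$, the probabilities $p(\Hyp_m)$, the priors, the maps $\omega_m$ and the levels. The same problem can thus be posed for different families on $\Omega$. It is \emph{strictly feasible} if some policy with $\E[\tau]<\infty$ satisfies all constraints strictly.

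\subsection{The Optimal Policy in an Exponential Family}
Let $Q$ be an exponential family and $\bt_n=\sum_{i\leq n}T(X_i)$. For coefficients $\lambda,\mu\geq0$, with all conditional quantities taken under $Q$, set
\begin{align}
g_n&=\min_m\Bigl\{\mu_m\,p(\Hyp_m\mid\bt_n)\Var[\Theta_m\mid\Hyp_m,\bt_n]+\sum_{i\neq m}\lambda_i\,p(\Hyp_i\mid\bt_n)\Bigr\},\nonumber\\
\rho_N&=g_N,\qquad \rho_n=\min\{g_n,\ 1+\E[\rho_{n+1}\mid\bt_n]\},\quad n<N,\label{eq:bellman}\\
L_N^\star&=\sup_{\lambda,\mu\geq0}\Bigl\{\rho_0-\sum_m p(\Hyp_m)(\lambda_m\bar\alpha^m+\mu_m\bar\beta^m)\Bigr\}.\label{eq:dual}
\end{align}

\begin{lemma}\label{le:dual}
Let the problem be strictly feasible under $Q$. For all large $N$, the supremum in \eqref{eq:dual} is attained and equals $V_{Q,N}$. This value is achieved by a feasible policy $\pi_N^\star$ that depends on the data only through $(n,\bt_n)$. The policy follows \eqref{eq:bellman} with maximizing coefficients and randomizes only at ties. Furthermore, $V_{Q,N}\downarrow V_Q$.
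\end{lemma}

This is the theorem of \citet{rfz20} in a form that allows ties, and no novelty is claimed for it. A proof is included in Appendix~\ref{ap:dual}.

\section{Reduction to a Conversion Problem}\label{sec:reduction}
An \emph{$(n,r)$-converter} from $P$ to $Q$ is a randomized sequential procedure that does not know $\omega$ and has the following property. For every $\omega\in\Omega$, it reads on average at most $rn$ samples from $p_\omega$ and returns a block whose density is exactly $q^n_\omega$.

The \emph{cost} of a procedure is the expected number of samples it reads. Every subroutine below reads fresh samples. Its cost, conditional on the past, can therefore be multiplied by the expected number of calls, as in Wald's identity.

\begin{lemma}\label{le:transfer}
Given an $(n,r)$-converter from $P$ to $Q$, every policy for $Q$ with expected run-length $v<\infty$ yields a policy for $P$ with the same $\alpha^m$ and $\beta^m$ and with expected run-length at most $r(v+n-1)$. In particular, $V_P\leq r(V_Q+n-1)$, and strict feasibility passes from $Q$ to $P$.
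\end{lemma}
\begin{proof}
Call the converter whenever the policy has used up a block. Given the hypothesis and the parameter, the policy sees independent samples from $q_\omega$, so its errors are unchanged. There are $\lceil\tau/n\rceil\leq(\tau+n-1)/n$ calls, each of cost at most $rn$.
\end{proof}

Converters are needed in both directions. The one from the true model to the design model implements the policy. The reverse one shows that little is lost by designing in the simpler model.

\section{Construction of the Converters}\label{sec:conv}
The basic tool is a coin whose success probability is a prescribed function of the unknown $\omega$. A family $Q$ is \emph{$\Delta$-close} to $P$ if $q_\omega=p_\omega e^{w(\omega,\cdot)}$ with $\sup_x\|w(\cdot,x)\|\leq\Delta$.

\begin{lemma}\label{le:coin}
Let $P$ be regular. There are $c_0,C_0,\Delta_0>0$ such that the following holds for samples from any family that is $\Delta_0$-close to $P$. If $n\geq1$ and the real function $f\in C^4(\Omega_1)$ satisfies
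\begin{equation}\label{eq:norm}
\sum_{j=0}^4 n^{(1-j)/2}\int_{\Omega_1}|f^{(j)}(\omega)|\,\dd\omega\leq c_0,
\end{equation}
then a coin with success probability $\frac12+f(\omega)\in[\frac14,\frac34]$, $\omega\in\Omega$, can be tossed at cost at most $C_0n$.
\end{lemma}

The proof is given in Appendix~\ref{ap:coin}. Two consequences will be used repeatedly.

\begin{corollary}\label{co:tools}
Let samples from a regular family be available, and let $\Lambda\geq1$.
\begin{enumerate}[label=(\roman*)]
\item If $\|f\|\leq\Lambda$, a coin with success probability $\sigma(f(\omega))$ can be tossed at cost at most $C\Lambda^2$.
\item If $e^{f(\omega,\cdot)}$ are densities with respect to a known probability measure and $\sup_x\|f(\cdot,x)\|\leq\Lambda$, one sample from $e^{f(\omega,\cdot)}$ can be produced at cost at most $C(\Lambda)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $L=\lceil C\Lambda\rceil$ with $C$ large. For (i), Lemma~\ref{le:coin} with $n=1$ provides coins with probability $\sigma(f/L)$. Use them as the steps of a walk on the integers that starts at zero and stops at $\pm L$. It stops at $L$ with probability $\sigma(f)$. Its mean duration is $L\tanh(Ly)/\tanh(y)\leq L^2$, where $y=f/(2L)$, and equals $L^2$ if $f=0$.

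For (ii), draw $x$ from the reference measure and accept it if $L$ coins with probability $\frac12e^{f(\omega,x)/L}$ all succeed. The accepted value has the required density, and the mean number of attempts is $2^L$.
\end{proof}

Close families can be converted into each other sample by sample, with almost no overhead.

\begin{lemma}\label{le:close}
Let $P$ be regular. There is a constant $C$ such that, for all small $\Delta$ and every $Q$ that is $\Delta$-close to $P$, there are $(1,1+C\Delta)$-converters in both directions.
\end{lemma}
\begin{proof}
Let $\eta=K\Delta\leq1$, with $K$ a large constant. With probability $1-\eta$, pass on one sample unchanged. Otherwise, read samples $x$ until one is accepted by a coin with probability
\[
\frac12+\frac{e^{w(\omega,x)}-1}{2\eta}.
\]
Lemma~\ref{le:coin} applies with $n=1$. Since $\int p_\omega(e^w-1)\,\dd\nu=0$, each attempt succeeds with probability $\frac12$, and the accepted sample has density $p_\omega+(q_\omega-p_\omega)/\eta$. The output therefore has density $q_\omega$, and the cost is at most $1+2\eta(1+C_0)$. For the other direction, exchange the families and replace $w$ by $-w$. The constants of Lemma~\ref{le:coin} remain the same.
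\end{proof}

For families that are not close, define
\[
R(P\to Q)=\sup_{\omega,\omega'\in\Omega,\ \omega\neq\omega'}\frac{D_Q(\omega,\omega')}{D_P(\omega,\omega')}.
\]
For bounded regular families, both divergences are of order $(\omega-\omega')^2$, so this number is positive and finite.

\begin{theorem}\label{th:rate}
Let $P$ and $Q$ be bounded regular families, possibly on different sample spaces. If $r>R(P\to Q)$, there is an $(n,r)$-converter from $P$ to $Q$ for all large $n$. If $r<R(P\to Q)$, there is none for any $n$.
\end{theorem}

The proof is given in Appendix~\ref{ap:rate}. A Gaussian approximation produces most of the target distribution, and the remainder is sampled exactly by a procedure that is rarely called.

\section{Choice of the Design Model}\label{sec:design}
We can now state the extension of the duality theorem.

\begin{theorem}\label{th:main}
Let $P$ be regular. There is a constant $C$ such that, for every $\eps\in(0,\frac12)$, there are an exponential family $Q$ of order
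\[
d\leq d_0+C\log(1/\eps)
\]
and a converter from $P$ to $Q$ with the following property. Take any problem that is strictly feasible under $P$ and has $V_P>0$, and any sufficiently large $N$. Then the policy $\pi_N^\star$ of Lemma~\ref{le:dual}, run on the converted samples, satisfies under $P$
\[
\alpha^m\leq\bar\alpha^m,\qquad\beta^m\leq\bar\beta^m,\qquad m=1,\ldots,M,
\]
and
\[
V_P\leq\E[\tau]\leq(1+\eps)V_P,\qquad \frac{V_P}{1+\eps}\leq L_N^\star\leq(1+\eps)V_P.
\]
Here $\tau$ counts all raw observations. The family $Q$ and the converter depend only on $P$ and $\eps$.
\end{theorem}
\begin{proof}
Expand $\ell(\cdot,x)$ in Chebyshev polynomials on each interval of $\Omega_3$, and let $\ell_D$ be the truncation at degree $D$. A function bounded by $B$ in a Bernstein ellipse with parameter $\varrho>1$ has $j$th coefficient at most $2B\varrho^{-j}$ in modulus \citep[Theorem~8.1]{trefethen}. Hence $|\ell_D-\ell|\leq Ce^{-cD}$ in fixed smaller ellipses, uniformly in $x$. Put
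\[
Z(z)=\int p_z\,e^{\ell_D(z,\cdot)-\ell(z,\cdot)}\,\dd\nu,\qquad
q_\omega=\frac{\exp(\xi_0(\omega)\cdot T_0+\ell_D(\omega,\cdot))}{Z(\omega)}.
\]
This is an exponential family. Its statistic consists of $T_0$ and $D+1$ Chebyshev coefficients per interval. By the identity theorem, $\int p_z\,\dd\nu=1$ in the ellipses, so A1 gives $Z=1+O(e^{-cD})$ there. By Cauchy's estimates, $Q$ is $Ce^{-cD}$-close to $P$.

Let $r=(1+\eps)^{1/3}$. For some $D=O(\log(1/\eps))$, Lemma~\ref{le:close} provides $(1,r)$-converters in both directions. By Lemma~\ref{le:transfer}, the problem is strictly feasible under $Q$, and $V_P/r\leq V_Q\leq rV_P$. Lemma~\ref{le:dual} gives $V_Q\leq L_N^\star\leq rV_Q$ for large $N$. By Lemma~\ref{le:transfer} again, the converted policy is feasible and has $\E[\tau]\leq rL_N^\star\leq r^3V_P$.
\end{proof}

If $\ell$ does not depend on $x$, then $Q=P$, no conversion is needed, and the design is that of \citet{rfz20}. In general, the converter keeps nothing from one output to the next. The only information carried along is $(n,\bt_n)$.

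If a larger state is acceptable, the converter can be a plain quantizer.

\begin{corollary}\label{co:quant}
Let $P$ be bounded and regular, and let $\eps>0$. There is a finite partition of the sample space such that the conclusions of Theorem~\ref{th:main}, except for the bound on $d$, hold with $\bt_n$ the vector of cell counts of the raw observations. The policy then satisfies $\tau\leq N$.
\end{corollary}
\begin{proof}
The functions $\ell(\cdot,x)$ are uniformly bounded and equicontinuous on a compact complex neighborhood of $\Omega_1$. Rounding their values at finitely many points gives a finite partition such that $\ell(z,\cdot)$ varies by at most $\Delta$ on each cell, for all $z$ in that neighborhood. Cells of measure zero can be ignored. Let $\tilde p_z$ be the $\nu$-average of $p_z$ on each cell. Then $\tilde p_z/p_z=1+O(\Delta)$, so $\tilde P$ is $C\Delta$-close to $P$.

Let $Q$ be the family of the cell index. Quantization is a $(1,1)$-converter from $P$ to $Q$. Conversely, drawing from $\nu$ within the observed cell gives a sample from $\tilde P$, which Lemma~\ref{le:close} converts to $P$ at cost $1+C\Delta$. Conclude as in Theorem~\ref{th:main}.
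\end{proof}

The linear program of \citet{rfz20} is then finite and needs no further discretization. For fixed $\eps$, its size is polynomial in $N$.

The next theorem determines the price of any given design model.

\begin{theorem}\label{th:price}
Let $P$ and $Q$ be bounded regular families.
\begin{enumerate}[label=(\roman*)]
\item If $r>R(P\to Q)$, there is a constant $C$ such that $V_P\leq rV_Q+C$ for all problems.
\item If $r<R(P\to Q)$, there is no such constant.
\item Let $Q$ be an exponential family and $\kappa>R(P\to Q)R(Q\to P)$. There are a converter and a constant $C$ such that, for every strictly feasible problem and all large $N$, the converted policy $\pi_N^\star$ is feasible under $P$ and has $\E[\tau]\leq\kappa V_P+C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{th:rate} and Lemma~\ref{le:transfer}. For (iii), apply these results in both directions and use $L_N^\star\leq V_Q+1$.

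For (ii), choose $\omega,\omega'$ with $D_Q(\omega,\omega')>rD_P(\omega,\omega')$. Let $M=2$, with point priors at $\omega$ and $\omega'$, so that the estimation constraints are void. Let $\bar\alpha^1=\bar\alpha^2=a\to0$. Wald's lower bound and the sequential probability ratio test \citep{wald} give
\[
V_P\sim\Bigl(\frac{p(\Hyp_1)}{D_P(\omega,\omega')}+\frac{p(\Hyp_2)}{D_P(\omega',\omega)}\Bigr)\log\frac1a,
\]
and likewise for $Q$. If $p(\Hyp_1)$ is close enough to one, then $V_P-rV_Q\to\infty$.
\end{proof}

Thus, to first order, no combination of composite hypotheses, estimation constraints and priors is more sensitive to a change of model than the worst test of two simple hypotheses.

\section{Example: Cauchy Noise of Unknown Scale}\label{sec:example}
Let $Y$ be centered Cauchy with scale $s\in[\frac13,3]$. Set $\omega=(1-s)/(1+s)\in[-\frac12,\frac12]$ and $X=2\arctan Y$. With respect to the uniform distribution on $(-\pi,\pi)$,
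\[
p_\omega(x)=\frac{1-\omega^2}{1-2\omega\cos x+\omega^2},\qquad
\ell(\omega,x)=\log(1-\omega^2)+2\sum_{j\geq1}\frac{\omega^j\cos jx}{j}.
\]
The family is bounded and regular. Since $\E_\omega[\cos jX]=\omega^j$,
\begin{equation}\label{eq:cauchy}
D_P(\omega,\omega')=2\log(1-\omega\omega')-\log(1-\omega^2)-\log(1-\omega'^2).
\end{equation}

Consider first the family $Q$ of the single bit $\mathbf 1_{\{|Y|\leq1\}}$, whose mean is $\frac12+\frac2\pi\arctan\omega$. Here $I_P(0)=2$ and $I_Q(0)=16/\pi^2$. If the parameter range shrinks to $\{0\}$, then $R(Q\to P)\to\pi^2/8$. For a narrow range of scales, a single counter therefore suffices to solve every problem with at most $1.24\,V_P+C$ samples on average.

On the full range, the dimension in Theorem~\ref{th:main} has the best possible order.

\begin{theorem}\label{th:lower}
Let $P$ be the above family on $[-\frac12,\frac12]$, and let $Q$ be a bounded regular exponential family of order $d$. Suppose that, for some $C$ and all problems, $V_P\leq(1+\eps)V_Q+C$ and $V_Q\leq(1+\eps)V_P+C$. Then
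\[
\eps\geq(d+5)^{-3}(3e)^{-2(d+4)}.
\]
\end{theorem}

The proof is given in Appendix~\ref{ap:lower}.

\section{Conclusions}
The dual design of sequential joint detection and estimation schemes extends to analytic models without a finite-dimensional sufficient statistic. A Bellman equation of dimension $O(\log(1/\eps))$ gives exact error control and a run-length within a factor $1+\eps$ of the optimum, uniformly in the priors and the levels. For bounded families, the worst-case price of a simpler model is a ratio of Kullback--Leibler divergences. Unbounded parameter ranges and the sharp rate for unbounded log-likelihoods are not covered here.

\appendix
\section{Proof of Lemma \ref{le:dual}}\label{ap:dual}
Truncating a policy with $\E[\tau]<\infty$ at $N$ does not increase its run-length. Since the losses are bounded, it changes the errors by $o(1)$ as $N\to\infty$. The truncated problem is therefore strictly feasible for large $N$. Mixing a nearly optimal policy with a small proportion of a strictly feasible one, and then truncating, shows that $V_{Q,N}\downarrow V_Q$.

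The posterior means minimize every $\beta^m$, whatever the stopping and decision rules, and depend only on $(n,\bt_n)$. Fix these estimators. A truncated policy is then described by the probabilities $\phi_{m,n}(x_1,\ldots,x_n)\geq0$ of stopping at $n$ and accepting $\Hyp_m$, where $\sum_{m,n}\phi_{m,n}=1$. These arrays form a convex weak$^*$ compact set in a finite product of copies of $L^\infty(\nu^N)$. All performance measures are linear and continuous on it, so an optimal policy exists.

For a strictly feasible convex program with finite value, the dual maximum is attained and equals that value, and every solution minimizes the corresponding Lagrangian \citep[Section~8.6]{luenberger}. By backward induction, the minimum of the Lagrangian is the expression in braces in \eqref{eq:dual}. A minimizer almost surely takes only actions that are optimal in \eqref{eq:bellman}.

The last step is the sufficiency argument of \citet{bahadur}. Under $\nu^N$, replace the probability of each action at time $n$ by its conditional probability given $\bt_n$ and $\tau\geq n$. Since $\bt_n$ is a random walk, induction on $n$ shows that the law of $(\tau,\delta,\bt_\tau)$ is unchanged. The likelihood is a function of $(n,\bt_n)$, so the same holds under every $\omega$. \hfill$\square$

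\section{Proof of Lemma \ref{le:coin}}\label{ap:coin}
We combine random sampling of Fourier frequencies \citep{barron} with the Poisson estimator of an exponential \citep{beskos}. The resulting unbiased estimator lies in $[0,1]$ and hence yields a coin, as in \citet{latuszynski}.

Let $\psi_1,\psi_2,\ldots$ be independent vectors in $[0,1]^k$ with unknown mean $u$. Let $G(u)=\int e^{it\cdot u}\hat G(t)\,\dd t$ be real, with
\begin{equation}\label{eq:fourier}
\int|\hat G(t)|\,(1+|t|^2/n)\,\dd t\leq\tfrac18.
\end{equation}
Draw $t$ from the sub-probability density $8|\hat G|$. With the remaining probability, toss a fair coin. Given $t$, put $a=\sum_j|t_j|$ and $a'=(a^4+a^2)^{1/2}\leq a^2+\frac12$. Draw a Poisson variable $L$ with mean $a'$ and compute
\[
Z=e^{a'-a^2}\prod_{j=1}^L\frac{a^2+it\cdot\psi_j}{a'}.
\]
Then $|Z|\leq e^{1/2}<2$ and $\E[Z\mid t]=e^{it\cdot u}$. Declare success with probability
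\[
\tfrac12+\tfrac18\operatorname{Re}\bigl(Z\hat G(t)/|\hat G(t)|\bigr)\in[\tfrac14,\tfrac34].
\]
The overall success probability is $\frac12+G(u)$. The mean number of vectors used is at most $8\int|\hat G|(k|t|^2+\frac12)\,\dd t\leq kn$.

This construction is applied twice. The map \eqref{eq:u} embeds $\Omega_3$, so there is a smooth compactly supported $\Gamma$ on $\R^k$ with $\Gamma(u(\omega))=\omega$ on $\Omega_1$. For small $c$, the function $c\Gamma$ satisfies \eqref{eq:fourier} with $n=1$. Under $P$, this gives a coin of cost at most $k$ and probability $\bar u(\omega)=\frac12+c\omega$.

By A1 and Cauchy's formula, the derivatives of $p_\omega$ are locally dominated by integrable functions. Under a $\Delta_0$-close family, the functions $u$ and $\bar u=\frac12+c\Gamma(u)$ therefore change by $O(\Delta_0)$ in $C^4(\Omega_1)$. For small $\Delta_0$, the map $\bar u$ is still injective, and its inverse has uniformly bounded derivatives up to order four.

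Now use these coins as the $\psi_j$, in dimension one. Multiply $f$ by a fixed smooth cutoff that equals one on $\Omega$ and has support in the interior of $\Omega_1$. Compose the product with $\bar u^{-1}$, and extend by zero to obtain $G$. Then
\[
(1+t^4/n^2)|\hat G(t)|\leq\int|G|+n^{-2}\int|G^{(4)}|,\qquad
\int\frac{1+t^2/n}{1+t^4/n^2}\,\dd t=C\sqrt n.
\]
By the product and chain rules, the left side of \eqref{eq:fourier} is at most a constant times the left side of \eqref{eq:norm}. For small $c_0$, we obtain the required coin at cost at most $kn$. \hfill$\square$

\section{Proof of Theorem \ref{th:rate}}\label{ap:rate}
Suppose that an $(n,r)$-converter exists. By Wald's identity, the divergence between the laws of its stopped input under $\omega$ and $\omega'$ is at most $rnD_P(\omega,\omega')$. The data processing inequality gives $nD_Q\leq rnD_P$. This proves the second statement.

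For the first, fix $r_0$ with $R(P\to Q)<r_0<r$. The function $J_P(\omega,\omega')=D_P(\omega,\omega')/(\omega-\omega')^2$ extends smoothly to the diagonal, with value $I_P(\omega)/2$. Define $J_Q$ likewise. Choose the sets $\Omega_j$ small enough for both families, and choose $\gamma>0$, so that on $\Omega_3\times\Omega_3$
\begin{equation}\label{eq:gamma}
J_P,J_Q\geq3\gamma,\qquad r_0J_P-J_Q\geq(2r_0+3)\gamma.
\end{equation}
Constants $C$ depend only on the choices made so far.

\subsection{Typical Blocks}
Let $\ell$ be the log-density of $Q$, and define $h$ by
\[
\ell(\omega',x)=\ell(\omega,x)+(\omega'-\omega)\partial_\omega\ell(\omega,x)+(\omega'-\omega)^2h(\omega,\omega',x).
\]
By Cauchy's formula for divided differences, $h$ extends smoothly to the diagonal, and each of its derivatives is bounded on $\Omega_3^2$ uniformly in $x$. Its mean under $q_\omega$ is $-J_Q(\omega,\omega')$. Choose a finite grid in $\Omega_3$ such that moving $\omega'$ to a nearest grid point changes $h+J_Q$ by at most $\gamma$.

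Let $s_1(\omega,x)=\partial_\omega\ell(\omega,x)$. Complete the list $s_1,\ldots,s_K$ with the functions $h(\omega,\omega',x)+J_Q(\omega,\omega')$, for $\omega'=\omega$ and for each grid point $\omega'$, and with the negatives of all these functions, including $s_1$. Every $s_j$ has mean zero under $q_\omega$ and is bounded together with its derivatives. For $\bx=(x_1,\ldots,x_n)$, put
\[
S_j(\omega,\bx)=\frac1{\sqrt n}\sum_{i=1}^ns_j(\omega,x_i),\qquad W(\omega,\bx)=\max_jS_j(\omega,\bx)\geq0.
\]
For $\omega,\omega'\in\Omega_3$ and $z=\sqrt n(\omega'-\omega)$, these definitions give
\begin{equation}\label{eq:expand}
\Bigl|\log\frac{q^n_{\omega'}(\bx)}{q^n_\omega(\bx)}-zS_1(\omega,\bx)+z^2J_Q(\omega,\omega')\Bigr|
\leq z^2\Bigl(\frac{W(\omega,\bx)}{\sqrt n}+\min\Bigl\{\gamma,\frac{C|z|}{\sqrt n}\Bigr\}\Bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:W}
|W(\omega,\bx)-W(\omega',\bx)|\leq C|z|,\qquad |z|\leq C\bigl(W(\omega,\bx)+W(\omega',\bx)\bigr).
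\end{equation}
The first inequality follows from the bounded derivatives. The second is immediate if one of the two values of $W$ exceeds $\gamma\sqrt n$. Otherwise, adding \eqref{eq:expand} for both orders of the arguments and using \eqref{eq:gamma} gives $2\gamma z^2\leq|z|(W(\omega,\bx)+W(\omega',\bx))$.

Let $n'=\lceil r_0n\rceil$. Define $\tilde S_1$ and $\tilde W$ in the same way for the family $P$ and blocks $\by$ of length $n'$. They satisfy the analogues of \eqref{eq:expand} and \eqref{eq:W}.

\subsection{An Approximate Converter}
\begin{lemma}\label{le:approx}
There is a constant $C_1$ with the following property. For all $B,\eps_1>0$ and all sufficiently large $n$, there is a procedure that reads $n'$ samples from $p_\omega$ and either gives up or returns a block $\bx$. Its output has sub-probability density $F(\omega,\bx)q^n_\omega(\bx)$, where, for $\omega\in\Omega_1$ and $0\leq j\leq4$,
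\[
n^{-j/2}\bigl|\partial_\omega^j(F-1)(\omega,\bx)\bigr|\leq
\begin{cases}C_1&\text{for all }\bx,\\ \eps_1&\text{if }W(\omega,\bx)\leq B.\end{cases}
\]
\end{lemma}
\begin{proof}
Locally, the construction is the Gaussian randomization of \citet{lecam}. The additional task is to bound $F$ at all parameter values.

Let $\hat\omega(\by)$ be a measurable maximum likelihood estimator on $\Omega_3$, and let $\zeta=\sqrt n(\hat\omega-\omega)$. Under $p_\omega$, the variable $\tilde W(\omega,\by)$ is tight, uniformly in $n$ and $\omega$. Where it is bounded, \eqref{eq:expand} confines $\zeta$ to a bounded interval for large $n$. For $\omega\in\Omega_2$, it then gives $\sqrt{n'}(\hat\omega-\omega)=\tilde S_1/I_P+o(1)$. By the Berry--Esseen theorem, $\zeta$ is asymptotically $\mathcal N(0,1/(r_0I_P(\omega)))$, uniformly on $\Omega_2$.

Write $I=I_Q(\omega)$ and $v=I_Q(\omega)/(r_0I_P(\omega))$. By \eqref{eq:gamma}, $v$ stays in a compact subset of $(0,1)$. With $\varphi_a$ the density of $\mathcal N(0,a)$, the function $b_\omega=\varphi_{(1-v)I}/\varphi_I$ is bounded and Lipschitz, uniformly in $\omega$. Hence
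\[
c_n=\sup_{\omega\in\Omega_3}\int q^n_\omega\,b_\omega(S_1(\omega,\cdot))\,\dd\nu^n\longrightarrow1.
\]
For a number $B'$ chosen below, the procedure draws $\bx$ from the sub-probability density
\[
c_n^{-1}q^n_{\hat\omega}(\bx)\,b_{\hat\omega}(S_1(\hat\omega,\bx))\,\mathbf 1_{\mathcal E},\qquad
\mathcal E=\{W(\hat\omega,\bx)\leq B',\ \tilde W(\hat\omega,\by)\leq B'\}.
\]
With the expectation taken over $\by$, this gives
\begin{equation}\label{eq:F}
F(\omega,\bx)=c_n^{-1}\E_\omega\Bigl[\frac{q^n_{\hat\omega}(\bx)}{q^n_\omega(\bx)}\,b_{\hat\omega}(S_1(\hat\omega,\bx))\,\mathbf 1_{\mathcal E}\Bigr].
\end{equation}

\emph{Typical pairs.} Fix any $B''$, and let $\omega\in\Omega_2$ and $W(\omega,\bx)\leq B''$. Put $S=S_1(\omega,\bx)$. On $\mathcal E$, the variable $\zeta$ is bounded, by \eqref{eq:W}. Using \eqref{eq:expand} and Taylor's formula, we get, uniformly on $\mathcal E$,
\[
\frac{q^n_{\hat\omega}(\bx)}{q^n_\omega(\bx)}=(1+o(1))\frac{\varphi_I(S-I\zeta)}{\varphi_I(S)},\qquad S_1(\hat\omega,\bx)=S-I\zeta+o(1).
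\]
Consequently,
\[
F=(1+o(1))\E_\omega[\Psi(\zeta)\mathbf 1_{\mathcal E}],\qquad \Psi(\zeta)=\frac{\varphi_{(1-v)I}(S-I\zeta)}{\varphi_I(S)}.
\]
The variable $I\zeta$ is asymptotically $\mathcal N(0,vI)$, so $\E_\omega[\Psi(\zeta)]\to1$ by Gaussian convolution. Thus $F\leq1+o(1)$ uniformly on these pairs, for every fixed $B'$ and $B''$.

The bound on $\Psi$ does not depend on $B'$. By \eqref{eq:W}, the event $\mathcal E$ occurs if $\max\{B'',\tilde W(\omega,\by)\}+C|\zeta|\leq B'$. For large $B'$, this has probability close to one, uniformly in large $n$. Given $\eps_2>0$, we can therefore fix $B'$ so that, for large $n$,
\begin{equation}\label{eq:near}
|F(\omega,\bx)-1|\leq\eps_2\quad\text{if }\omega\in\Omega_2\text{ and }W(\omega,\bx)\leq B+C,
\end{equation}
where $C$ is the constant in \eqref{eq:W}.

\emph{Arbitrary pairs.} In this step, constants $C'$ may depend on $B'$. If $F(\omega,\bx)>0$, there is an $\omega_0\in\Omega_3$ with $W(\omega_0,\bx)\leq B'$. Put $z=\sqrt n(\omega-\omega_0)$. On $\mathcal E$, \eqref{eq:W} gives $\sqrt n|\hat\omega-\omega_0|\leq C'$, and hence $\tilde W(\omega_0,\by)\leq C'$. For large $n$, \eqref{eq:expand} centered at $\omega_0$ yields on $\mathcal E$
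\begin{align*}
q^n_{\hat\omega}(\bx)/q^n_\omega(\bx)&\leq C'\exp\bigl(C'|z|+z^2(J_Q(\omega_0,\omega)+2\gamma)\bigr),\\
p^{n'}_\omega(\by)/p^{n'}_{\omega_0}(\by)&\leq\exp\bigl(C'|z|-r_0z^2(J_P(\omega_0,\omega)-2\gamma)\bigr).
\end{align*}
Change the measure in \eqref{eq:F} from $\omega$ to $\omega_0$. By \eqref{eq:gamma},
\[
F(\omega,\bx)\leq C'\exp(C'|z|-\gamma z^2).
\]
This is at most one unless $|z|$ is below a constant. In that case, $W(\omega,\bx)$ is bounded by \eqref{eq:W}, and the previous step applies. Hence, for large $n$, we have $F\leq2$ for all $\omega\in\Omega_2$ and all $\bx$.

\emph{Derivatives.} In \eqref{eq:F}, the parameter enters only through $p^{n'}_\omega(\by)/q^n_\omega(\bx)$, so $F(\cdot,\bx)$ is holomorphic. Both log-densities are real on the real axis, so their real parts change by $O(t^2)$ from $\omega$ to $\omega+it$. Therefore $|F(\omega+it,\bx)|\leq e^{Cnt^2}F(\omega,\bx)$ for small $t$.

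For $\omega\in\Omega_1$, the function $z\mapsto F(\omega+z/\sqrt n,\bx)-1$ is thus bounded on the unit disc by a constant independent of $B$, $B'$ and $n$. Cauchy's estimates give $C_1$. If $W(\omega,\bx)\leq B$, then \eqref{eq:W} and \eqref{eq:near} bound this function by $\eps_2$ on the real diameter. By Montel's theorem and the identity theorem, its derivatives of orders $0,\ldots,4$ at zero are at most $\eps_1$ once $\eps_2$ is small enough. This choice of $\eps_2$ does not depend on $B'$.
\end{proof}

\subsection{The Exact Converter}
Fix a small $\eta\in(0,1)$. For large $n$, the functions $q_{j,\omega}=q_\omega(1+\eta s_j(\omega,\cdot)/\sqrt n)$ are probability densities. By Corollary~\ref{co:tools}(ii), a block from $q^n_\omega$ or $q^n_{j,\omega}$ can be produced at cost $Cn$, with $C$ independent of $\eta$. Define
\[
G_j=\log\frac{\eta\,q^n_{j,\omega}(\bx)}{q^n_\omega(\bx)},\qquad \sigma_j=\sigma(G_j),\qquad\chi=\prod_{j=1}^K(1-\sigma_j).
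\]
Then
\begin{equation}\label{eq:identities}
\eta\,q^n_{j,\omega}(1-\sigma_j)=q^n_\omega\sigma_j,\qquad 1-\chi=\sum_{j=1}^K\sigma_j\prod_{i<j}(1-\sigma_i).
\end{equation}
We have $G_j=\log\eta+\eta S_j+O(\eta^2)$ and $\|G_j(\cdot,\bx)\|\leq|\log\eta|+C\eta\sqrt n$. By Corollary~\ref{co:tools}(i), a coin with probability $\sigma_j$ costs at most $C\eta^2n$ for large $n$.

One further coin is needed. Put
\[
f(\omega,\bx)=\frac{(1-\eta)\chi(1-F)}{2\eta}.
\]
We check \eqref{eq:norm} uniformly in $\bx$. The bounds on $G_j$ give $\chi\leq C\eta^{-1}e^{-\eta W}$. The derivatives of $y\mapsto\log(1+e^y)$ are bounded, so $|\partial_\omega^j\chi|\leq Cn^{j/2}\chi$ for $j\leq4$. By Lemma~\ref{le:approx},
\[
n^{-j/2}|\partial_\omega^jf|\leq C\eta^{-2}\bigl(\eps_1+e^{-\eta B/2}\bigr)e^{-\eta W/2}.
\]
If $\omega_0$ minimizes $W(\cdot,\bx)$, then \eqref{eq:W} gives $W(\omega,\bx)\geq c\sqrt n|\omega-\omega_0|$. Hence $\sqrt n\int e^{-\eta W/2}\,\dd\omega\leq C/\eta$, and the left side of \eqref{eq:norm} is at most $C\eta^{-3}(\eps_1+e^{-\eta B/2})$. Choose $B$ and $\eps_1$ to make this at most $c_0$, and then take $n$ large. A coin with probability $\frac12+f$ now costs at most $C_0n$.

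The converter has two stages.
\begin{enumerate}
\item With probability $1-\eta$, run the procedure of Lemma~\ref{le:approx}. If it returns a block, accept that block with probability $\chi$.
\item If no block has been accepted, repeat the following trial until one is. With probability $2/(K+2)$, draw $\bx$ from $q^n_\omega$ and accept it with probability $\frac12+f$. For each $j=1,\ldots,K$, with probability $1/(K+2)$, draw $\bx$ from $q^n_{j,\omega}$ instead and accept it with probability $(1-\eta)\prod_{i\leq j}(1-\sigma_i)$.
\end{enumerate}
The first stage produces the sub-probability density $(1-\eta)F\chi q^n_\omega$. By \eqref{eq:identities}, one trial of the second stage produces
\[
\frac{q^n_\omega}{(K+2)\eta}\Bigl(\eta+(1-\eta)\chi(1-F)+(1-\eta)(1-\chi)\Bigr)
=\frac{q^n_\omega-(1-\eta)F\chi q^n_\omega}{(K+2)\eta}.
\]
Let $a(\omega)$ be the integral of the numerator on the right. It is the probability of reaching the second stage, and it is positive because $\frac12+f\geq\frac14$. The second stage therefore terminates and contributes exactly that numerator. The output has density $q^n_\omega$.

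Each trial succeeds with probability $a(\omega)/((K+2)\eta)$, so the unconditional mean number of trials is $(K+2)\eta$. Each trial costs at most $Cn$. The total cost is at most
\[
\lceil r_0n\rceil+C\eta^2n+C\eta n,
\]
where $C$ does not depend on $\eta$. For small $\eta$ and all large $n$, this is below $rn$. \hfill$\square$

\section{Proof of Theorem \ref{th:lower}}\label{ap:lower}
By Theorem~\ref{th:price}(ii), both $D_Q/D_P$ and $D_P/D_Q$ are at most $1+\eps$. Since $D_P\leq2$, it follows that $|D_P-D_Q|\leq2\eps$.

Let $n=d+4$, and consider matrices indexed by the nodes $\omega_i=-\frac12+i/n$, $0\leq i\leq n$. The bounded functions $\log(q_{\omega'}/q_0)$ span a space of dimension at most $d+1$. Since
\[
D_Q(\omega,\omega')=\E_\omega[\log(q_\omega/q_0)]-\E_\omega[\log(q_{\omega'}/q_0)],
\]
the matrix $D_Q$ has rank at most $d+2$. By \eqref{eq:cauchy}, the matrix $D_P+2H$ has rank at most two, where
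\[
H_{ij}=1+\sum_{k\geq1}\frac{(\omega_i\omega_j)^k}{k}.
\]
The matrix $D_P-D_Q+2H$, of size $n+1$, therefore annihilates a unit vector $a$. Consequently, $a^\top Ha\leq(n+1)\eps$.

Put $m_k=\sum_ia_i\omega_i^k$. Then $a^\top Ha\geq n^{-1}\max_{0\leq k\leq n}m_k^2$. The absolute values of the coefficients of the $i$th Lagrange polynomial sum to at most
\[
\prod_{j\neq i}\frac{1+|\omega_j|}{|\omega_i-\omega_j|}\leq\frac{(3n/2)^n}{i!\,(n-i)!}\leq(3e)^n.
\]
Summing this polynomial over the nodes with weights $a_j$ gives $|a_i|\leq(3e)^n\max_{k\leq n}|m_k|$. Some $a_i^2$ is at least $1/(n+1)$. Hence
\[
(n+1)\eps\geq\frac{1}{n(n+1)(3e)^{2n}},
\]
which implies the claim. \hfill$\square$

\end{document}
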